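\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\Jl}{\underline{J}}
\newcommand{\Ju}{\overline{J}}
\newcommand{\nm}[2]{\Vert #1\Vert_{[#2]}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[The Size of Convex Symbolic Models]{The Size of Convex Symbolic Models for Time-Optimal Control of Integrator Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mazo and Tabuada showed that one finite symbolic model gives both a lower and an upper bound on the time a control system needs to reach a target. We determine how many states are needed for the two bounds to be comparable. The plant is a chain of $n\ge2$ integrators driven by arbitrary piecewise continuous inputs bounded by one, and the target is the origin. The symbolic states may represent convex sets of any shape and size. Let $N$ be the least number of states for which the bounds are within a factor $\rho\ge2$ at every initial condition at most $H\ge4\rho$ sampling periods from the target. We prove that
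$$\log N=\Theta\Big(\frac{n^2}{\rho\log\rho}+\log(nH)\Big)$$
with absolute constants. For fixed $\rho$ and $H$ the size is therefore $2^{\Theta(n^2)}$. The models attaining the formula have overlapping cells and use state-dependent inputs. The lower bound $\exp(\Omega(n^2/(\rho\log\rho)))$ extends to every controllable single-input linear plant, for sufficiently short horizons and correspondingly small targets.
\end{abstract}

\maketitle

\section{Introduction}

A symbolic model replaces a control system by a finite transition system. Each of its states stands for a set of states of the plant, called a cell. Mazo and Tabuada~\cite{MT} proved that such a model brackets the optimal time to reach a target. Resolving its nondeterminism against the controller gives an upper bound, and resolving it in favor of the controller gives a lower bound. Together the two bounds certify how far the synthesized controller is from optimal.

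The certificate can be loose. In the double integrator example of~\cite{MT}, a state from which the controller takes $14$ seconds receives the bounds $9$ and $29$. It is also expensive: the construction of the model, exponential in the dimension $n$, is identified in~\cite[Section~4.4]{MT} as the bottleneck. However, the bounds do not depend on how the model was built. One may hope that large cells, shaped for the plant and the target, give a useful certificate at a much lower cost.

Later work does not settle this question. Girard~\cite{Girard} obtained guarantees on the entry time from approximate bisimulations. Reissig and Rungger~\cite{RR} proved that symbolic upper bounds converge as the discretization is refined. Delimpaltadakis and Gleizer~\cite{DG} gave lower bounds, exponential in $n$, on the size of abstractions of autonomous systems, and Liu et al.~\cite{Liu} studied the limits of sampling-based approximation of reachable sets. These last two works measure accuracy by distances in the state space, whereas a model can bound the entry time well with very large cells. Ahmadi and Jungers~\cite{AJ} showed that polytopic Lyapunov functions of switched systems may need arbitrarily many facets in fixed dimension. Closest to our geometric setting are Baier and Le~\cite{BL}, who approximate minimum time functions through reachable sets, and Haddad and Halder~\cite{HH}, who describe the boundary, volume and diameter of the reachable sets of integrators. We know of no earlier lower bound on model size, in terms of the dimension and the quality of the time bounds, that allows arbitrary convex cells.

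We answer the question for the chain of $n$ integrators, the $n$-dimensional version of the first example in~\cite{MT}. We allow every piecewise continuous input bounded by one and every model with convex cells. The bounds are required to be within a factor $\rho\ge2$ over a horizon of $H\ge4\rho$ sampling periods. There are two results.

\begin{itemize}
\item Every such model has at least $\exp(cn^2/(\rho\log\rho))$ states, where $c>0$ is absolute. This holds for every target that contains the origin and can be steered to it in half the horizon. Hence, when the quality of the bounds is fixed, the size grows faster than any exponential in $n$. The same holds for every controllable single-input linear plant if the horizon is short enough.

\item When the target is the origin, this is sharp up to the constant in the exponent and a factor polynomial in $nH$. The matching models have overlapping cells and use state-dependent inputs, as alternating simulation relations allow. For $H=4n^2$ it follows that $2^{O(n)}$ states suffice exactly when $\rho=\Omega(n/\log n)$, and polynomially many states suffice exactly when $\rho=\Omega(n^2/\log^2n)$.
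\end{itemize}

The exponent has a simple origin. The boundaries of the sets of states that can reach the origin in times $1$ and $\rho$ come within a relative distance $e^{-\Theta(d)}$ of each other, where $d=n/\sqrt\rho$. To separate them, a model must distinguish inputs with about $d/\log\rho$ switching times, each specified to about $d$ bits.

Several tools are borrowed. Counting points no two of which can share a convex set is the hiding set argument of Kaibel and Weltge~\cite{KW}, and we select the points with Gilbert's greedy code~\cite{Gilbert}. Our construction blends Taylor polynomials with Bernstein weights, an operator due to Kirov~\cite{Kirov}. For bounded $\rho$ it reduces to the classical approximation of a convex body by means of a net, see~\cite{Dudley,Pisier}.

Section~\ref{sec:prelim} recalls symbolic models and the bounds of~\cite{MT}. Section~\ref{sec:lower} states the problem and proves the lower bound. Section~\ref{sec:upper} gives the matching construction and treats other linear plants and zero-order holds. Section~\ref{sec:examples} considers box targets and regular grids, and Section~\ref{sec:discussion} discusses the scope of the results.

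\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Throughout, $n\ge2$ and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. We write $\Pol$ for the real polynomials of degree less than $n$ and set
$$\nm{p}{t}=\int_0^t|p(s)|\,ds.$$
For $p\in\Pol$, a compact interval $I$ of length $|I|>0$, and $z\in\mathbb C$, we use two classical inequalities:
\begin{align}
\max_I|p|&\le\frac{n^2}{|I|}\int_I|p|,\label{eq:nik}\\
|p(z)|&\le\exp\Big(2n\sqrt{\operatorname{dist}(z,I)/|I|}\Big)\max_I|p|.\label{eq:bern}
\end{align}
The first follows, after rescaling, from the expansion
\begin{equation}\label{eq:leg}
p=\sum_{j=0}^{n-1}(2j+1)\Big(\int_0^1pP_j\Big)P_j
\end{equation}
in the Legendre polynomials $P_j$ of $[0,1]$, which satisfy $|P_j|\le1$ there. The second follows from Bernstein's lemma~\cite[Chapter~4]{DL}: if $|z-1|+|z+1|=2\cosh y$ with $y\ge0$, then $|p(z)|\le e^{ny}\max_{[-1,1]}|p|$. Indeed, $1+y^2/2\le\cosh y\le1+\operatorname{dist}(z,[-1,1])$.

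\subsection{Control systems}

We consider plants $\dot\xi=A\xi+B\upsilon$ on $\R^n$ with a scalar, piecewise continuous input satisfying $|\upsilon|\le1$. Unless stated otherwise, the plant is the chain of integrators
$$\dot\xi_1=\xi_2,\quad\dots,\quad\dot\xi_{n-1}=\xi_n,\quad\dot\xi_n=\upsilon.$$
Fix a sampling period $\tau>0$. As in~\cite[Definition~4.1]{MT}, the inputs of the sampled system are the input curves on $[0,\tau]$. We write $F(x,\upsilon)$ for the state reached from $x$ after one period. Given a target $W$, the \emph{optimal entry time} $J(x)$ is the least integer $j\ge0$ such that some input takes $x$ to $W$ at time $j\tau$.

Let $K_t$ be the set of states that can be steered to the origin at time $t$. It consists of the points $-\int_0^te^{-As}B\upsilon(s)\,ds$. For the chain, the map sending $\lambda$ to $p_\lambda(s)=\lambda^Te^{-As}B$ is a linear bijection from $\R^n$ to $\Pol$. We identify states with linear functionals on $\Pol$ through $\ip{x}{p_\lambda}=\lambda^Tx$. The usual support function formula (see, e.g.,~\cite{HH}) then reads
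\begin{equation}\label{eq:K}
K_t=\{x\in\R^n\mid\ip{x}{p}\le\nm{p}{t}\text{ for all }p\in\Pol\}.
\end{equation}
Piecewise constant inputs suffice in~\eqref{eq:K}, since boundary points come from the inputs $-\operatorname{sign}p$ and all other points are multiples of these.

The sets $K_t$ are compact and convex, $K_0=\{0\}$, and $K_t$ lies in the interior of $K_{t'}$ for $t<t'$. Multiplying each $x_i$ by $t^{n+1-i}$ rescales time by $t$ and maps $K_r$ onto $K_{rt}$ for every $r$. We call this linear change of coordinates \emph{scaling}.

\subsection{Symbolic models and entry time bounds}

A finite system has a finite state set $X$, a finite input set $U$, and a set of successors $\Post_v(a)\subseteq X$ for each $a\in X$ and $v\in U$. The input $v$ is \emph{available} at $a$ if $\Post_v(a)\ne\emptyset$.

\begin{definition}[Convex symbolic model]\label{def:model}
A convex symbolic model of the sampled plant is a finite system together with nonempty convex cells $R(a)$, $a\in X$, which cover $\R^n$ and satisfy, for all $a\in X$ and $x\in R(a)$:
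\begin{enumerate}
\item[(i)] for every $v$ available at $a$ there are an input curve $\upsilon$ and $a'\in\Post_v(a)$ with $F(x,\upsilon)\in R(a')$;
\item[(ii)] for every input curve $\upsilon$ there are $v\in U$ and $a'\in\Post_v(a)$ with $F(x,\upsilon)\in R(a')$.
\end{enumerate}
\end{definition}

Conditions (i) and (ii) are the transition conditions for an alternating simulation from the model to the plant and for a simulation in the opposite direction~\cite{Tabuada}. We do not impose the precision $\varepsilon$ of~\cite{MT}, so cells may be large or unbounded. Our lower bounds thus hold for every precision.

\begin{definition}[Entry time bounds]
The lower bound $\Jl(a)$ is the length of a shortest path from $a$ to a state whose cell meets $W$. The upper bound $\Ju(a)$ is the least $j$ such that, by choosing available inputs, a controller can force a visit within $j$ steps to a state whose cell is contained in $W$. Either value is $\infty$ if no such path or controller exists.
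\end{definition}

The result of Mazo and Tabuada~\cite[Theorem~3.6]{MT} is that
\begin{equation}\label{eq:MT}
\Jl(a)\le J(x)\le\Ju(a)\qquad\text{for all }x\in R(a).
\end{equation}
Precision is not needed for this. Condition (ii) turns each trajectory of the plant into a path of the model, and (i) turns each strategy for the model into inputs for the plant.

\section{Entry time bounds and model size}
\label{sec:lower}

In this section we formulate the problem and show that accurate bounds require many cells.

\subsection{Problem definition}

\begin{problem}[Smallest accurate model]\label{prob}
Let $W=\{0\}$, let $\rho\ge2$, and let $H\ge4\rho$ be an integer. Find the least number $N(n,\rho,H)$ of states of a convex symbolic model in which every $x$ with $J(x)\le H$ belongs to some cell $R(a)$ with $\Ju(a)\le\rho\,\Jl(a)$.
\end{problem}

By scaling, $N(n,\rho,H)$ does not depend on $\tau$.

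\subsection{A lower bound on the number of states}

We construct many points outside $K_\sigma$ whose pairwise midpoints lie in $K_1$. In the next two lemmas we assume
\begin{equation}\label{eq:range}
\sigma\ge e^{50},\qquad d:=n/\sqrt\sigma\ge38\log\sigma.
\end{equation}
Let $k$ be the largest even integer with $\sigma^{19k}\le e^d$. Then $k\ge2$ and $k\log\sigma\ge d/38$. Put
$$L=\sigma^{-4},\qquad M=\lfloor\sigma^k\rfloor,\qquad w=\frac{L}{2k},\qquad h=\frac{w}{2M},$$
and define $k$ disjoint subintervals of $[L/2,L]$ by
$$I_j=\big[L/2+(j-1)w,\;L/2+(j-\tfrac12)w\big],\qquad j=1,\dots,k.$$

\begin{lemma}\label{lem:interp}
Assume~\eqref{eq:range}. Let $D\subseteq[0,1]$ be measurable, and suppose that $D\cap I_j$ contains an interval of length $h$ for at least $k/2$ indices $j$. Then every $g\in\Pol$ satisfies
$$|g(0)|\le\sigma^{11k}\int_D|g|+\sigma^{-6k}\nm{g}{1}.$$
\end{lemma}

\begin{proof}
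Take $k/2$ such intervals, in distinct sets $I_j$, and divide each into $16$ equal closed parts. In every second part choose a point minimizing $|g|$. This gives $4k$ nodes $s_i\in[L/2,L]$. Since $16L/h=64kM$, they satisfy
$$|g(s_i)|\le\frac{16}{h}\int_D|g|=64kM\sigma^4\int_D|g|.$$
Let $\ell_i$ be the Lagrange basis for these nodes. For some $\zeta\in[0,L]$,
\begin{equation}\label{eq:lagr}
g(0)=\sum_ig(s_i)\ell_i(0)+\frac{g^{(4k)}(\zeta)}{(4k)!}\prod_i(-s_i).
\end{equation}

We first bound the sum. Nodes in the same $I_j$ are at least $h/16$ apart. Nodes in $I_j$ and $I_{j'}$ are at least $|j-j'|w/2$ apart. Hence, for $s_i\in I_j$,
$$|\ell_i(0)|\le(64kM)^7\prod_{j'\ne j}\Big(\frac{4k}{|j-j'|}\Big)^8.$$
The product may be taken over all $j'\ne j$ in $\{1,\dots,k\}$, because each factor exceeds one. Moreover,
$$\prod_{j'\ne j}\frac{4k}{|j-j'|}=\frac{(4k)^{k-1}}{(j-1)!\,(k-j)!}\le\frac{(8k)^{k-1}}{(k-1)!}\le(8e)^k.$$
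The sum in~\eqref{eq:lagr} is therefore at most $4k(64k)^8(8e)^{8k}M^8\sigma^4\int_D|g|$ in absolute value. For $k\ge2$ we have $4k\le4^k$ and $64k\le12^k$, so
$$4k(64k)^8(8e)^{8k}\le(4\cdot264^8)^k\le\sigma^k.$$
Together with $M^8\sigma^4\le\sigma^{10k}$, this gives the first term of the claim.

For the remainder we use Cauchy's estimate on the circle of radius $\sigma^{-2}$ about $\zeta$. By~\eqref{eq:nik} and~\eqref{eq:bern}, $|g|\le n^2e^{2n/\sigma}\nm{g}{1}$ on that circle. The remainder is thus at most
$$(L\sigma^2)^{4k}n^2e^{2n/\sigma}\nm{g}{1}=\sigma^{-8k}n^2e^{2n/\sigma}\nm{g}{1}.$$
Now $2n/\sigma=2d/\sqrt\sigma\le d/38$, so $e^{2n/\sigma}\le\sigma^k$. Also $d\ge1900$, so $d^2\le e^{d/76}\le\sigma^{k/2}$ and $n^2=\sigma d^2\le\sigma^k$. This gives the second term.
\end{proof}

\begin{lemma}\label{lem:hiding}
Assume~\eqref{eq:range}. There is a finite set $Y\subseteq\R^n\setminus K_\sigma$ with
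$$\log|Y|\ge\frac{n^2}{6000\,\sigma\log\sigma}$$
such that the midpoint of any two distinct points of $Y$ lies in $K_1$.
\end{lemma}

\begin{proof}
Let $\Gamma\subseteq\{0,\dots,M-1\}^k$ be a maximal set of words any two of which differ in at least $k/2$ positions. At most $2^kM^{k/2}$ words differ from a given word in fewer than $k/2$ positions. By maximality, $|\Gamma|\ge(M/4)^{k/2}\ge\sigma^{k^2/4}$. Hence
$$\log|\Gamma|\ge\frac{d^2}{4\cdot38^2\log\sigma}\ge\frac{n^2}{6000\,\sigma\log\sigma}.$$

For $\gamma\in\Gamma$ define switching times $\theta_j=L/2+(j-1)w+\gamma_jh\in I_j$, and let $u_\gamma(s)=\operatorname{sign}\prod_j(\theta_j-s)$. Put $\beta=\frac12\sigma^{-11k}$ and $\alpha=\beta\sigma^{-6k}$. Define the state $x_\gamma$ by
$$\ip{x_\gamma}{g}=(1-\alpha)\int_0^1u_\gamma g+\beta g(0),\qquad g\in\Pol.$$

\emph{The midpoints lie in $K_1$.} Let $\gamma\ne\gamma'$, and let $D\subseteq[0,1]$ be the set where $u_\gamma+u_{\gamma'}=0$. If $\gamma_j\ne\gamma'_j$, then $D$ contains the open interval between the two $j$-th switching times, whose length is at least $h$. So Lemma~\ref{lem:interp} applies. For $z=(x_\gamma+x_{\gamma'})/2$ and every $g\in\Pol$ it gives
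$$\ip{z}{g}\le(1-\alpha)\Big(\nm{g}{1}-\int_D|g|\Big)+\frac12\int_D|g|+\alpha\nm{g}{1}\le\nm{g}{1},$$
since $\alpha\le1/2$. By~\eqref{eq:K}, $z\in K_1$.

\emph{The points lie outside $K_\sigma$.} Let $m=n-1-k$, which is at least $n/2$ by~\eqref{eq:range}. With $\mathsf T_m$ the Chebyshev polynomial of degree $m$, set
$$q(s)=\mathsf T_m\Big(\frac{\sigma+1-2s}{\sigma-1}\Big),\qquad p(s)=\frac{q(s)}{q(0)}\prod_{j=1}^k\Big(1-\frac{s}{\theta_j}\Big).$$
We have $|q|\le1$ on $[1,\sigma]$ and $1\le q\le q(0)$ on $[0,1]$. Also
$$q(0)\ge\frac12\Big(\frac{\sqrt\sigma+1}{\sqrt\sigma-1}\Big)^m\ge\frac12e^{2m/\sqrt\sigma}\ge\frac12e^d\ge\frac12\sigma^{19k}.$$
Thus $p\in\Pol$, $p(0)=1$, and $p$ has the sign of $u_\gamma$ on $[0,1]$. Since $\theta_j\ge\sigma^{-4}/2$, each factor $|1-s/\theta_j|$ is at most $\sigma^5$ on $[0,1]$ and at most $\sigma^6$ on $[1,\sigma]$. Therefore $\nm{p}{1}\le\sigma^{5k}$ and $\int_1^\sigma|p|\le2\sigma^{1-13k}$. It follows that
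$$\ip{x_\gamma}{p}-\nm{p}{\sigma}=\beta-\alpha\nm{p}{1}-\int_1^\sigma|p|\ge\beta\big(1-\sigma^{-k}-4\sigma^{1-2k}\big)>0.$$
So $x_\gamma\notin K_\sigma$.

The two properties imply that the points $x_\gamma$ are distinct. We take them as $Y$.
\end{proof}

We now remove assumption~\eqref{eq:range} and pass to convex covers.

\begin{lemma}\label{lem:cover}
Let $\sigma\ge2$, and let $Z_1,\dots,Z_N$ be convex sets disjoint from $K_1$. Suppose that every ray from the origin meets $K_\sigma\cap\bigcup_iZ_i$. Then
$$\log N\ge c\Big(\frac{n^2}{\sigma\log\sigma}+\log n\Big).$$
\end{lemma}

\begin{proof}
By separation, for each $i$ there is a nonzero $g_i\in\Pol$ with $\ip{x}{g_i}\ge\nm{g_i}{1}>0$ on $Z_i$. If $N<n$, some $x\ne0$ satisfies $\ip{x}{g_i}=0$ for all $i$, and its ray misses every $Z_i$. Hence $N\ge n$.

Replacing $\sigma$ by $\max\{\sigma,e^{50}\}$ preserves the hypothesis and changes $\sigma\log\sigma$ by a bounded factor. So assume $\sigma\ge e^{50}$. If~\eqref{eq:range} fails, then $n^2/(\sigma\log\sigma)<38^2\log\sigma$. This is at most $C\log n$ when $\sigma\le n^2$, and $n^2/(\sigma\log\sigma)<1$ when $\sigma>n^2$. In both cases the claim follows from $N\ge n$.

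If~\eqref{eq:range} holds, take $Y$ from Lemma~\ref{lem:hiding}. For each $x\in Y$, some $Z_i$ contains a point $\mu x\in K_\sigma$ with $\mu\ge0$. Necessarily $0<\mu<1$. Suppose that one $Z_i$ contains such points $\mu x$ and $\mu'x'$ for distinct $x,x'\in Y$. Then it contains
$$\frac{\mu'}{\mu+\mu'}\,\mu x+\frac{\mu}{\mu+\mu'}\,\mu'x'=\frac{2\mu\mu'}{\mu+\mu'}\cdot\frac{x+x'}{2}.$$
This point lies in $K_1$ because $2\mu\mu'<\mu+\mu'$, a contradiction. Thus $N\ge\max\{|Y|,n\}$.
\end{proof}

The next theorem only asks that the lower bound $\Jl$ be accurate.

\begin{theorem}\label{thm:lower}
Let $\rho\ge2$, let $H\ge4\rho$ be an integer, and put $T=H\tau$. Let the target satisfy $0\in W\subseteq K_{T/2}$. Consider a convex symbolic model of the chain in which every $x\in\partial K_T$ belongs to a cell $R(a)$ with $\rho\,\Jl(a)\ge J(x)$. Then
$$\log|X|\ge c\Big(\frac{n^2}{\rho\log\rho}+\log n\Big).$$
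\end{theorem}

\begin{proof}
If $x\in\partial K_T$ reaches $W$ in $j$ steps, then $x\in K_{j\tau+T/2}$. This forces $j\ge H/2$. So the cells with $\Jl(a)\ge H/(2\rho)$ cover $\partial K_T$.

On the other hand, every $y\in K_{T/(4\rho)}$ satisfies
$$J(y)\le\Big\lceil\frac{H}{4\rho}\Big\rceil<\frac{H}{4\rho}+1\le\frac{H}{2\rho}.$$
By~\eqref{eq:MT}, none of those cells meets $K_{T/(4\rho)}$. After scaling, Lemma~\ref{lem:cover} applies with $\sigma=4\rho$.
\end{proof}

\begin{remark}
The trajectories used to bound $J(y)$ stay in $K_T$. The theorem therefore also holds when the plant and the model are restricted to a state set containing $K_T$. It also holds if each cell carries an affine or concave lower bound on $J$ in place of a constant, since the part of the cell where that bound is at least $H/(2\rho)$ is convex.
\end{remark}

\section{Symbolic models of optimal size}
\label{sec:upper}

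To match Theorem~\ref{thm:lower} we first fit a polytope between $K_1$ and $K_\sigma$. We then turn its facets into a symbolic model.

\subsection{Cell design}

Let $\sigma\ge4/3$, $d=n/\sqrt\sigma$, and $\delta=\frac12e^{-6d}$. Apply~\eqref{eq:nik} and~\eqref{eq:bern} to $I=[1,\sigma]$, whose length is at least $\sigma/4$. For $p\in\Pol$ we get
$$\nm{p}{1}\le4d^2e^{4d}\int_1^\sigma|p|\le e^{6d}\big(\nm{p}{\sigma}-\nm{p}{1}\big),$$
and hence
\begin{equation}\label{eq:margin}
\nm{p}{1}\le(1-\delta)\nm{p}{\sigma}.
\end{equation}

We also use a standard fact about nets~\cite[Chapter~4]{Pisier}. Let $E\subseteq\Pol$ be a subspace of dimension $k$, normed by $\nm{\cdot}{1}$. Its unit sphere has a $\delta/4$-net $G_E$ with at most $(1+8/\delta)^k$ elements. If $\ip{x}{g}\le1$ for all $g\in G_E$, the norm $\nu$ of $x$ on $E$ satisfies $\nu\le1+\nu\delta/4$. Therefore
\begin{equation}\label{eq:net}
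\ip{x}{f}\le\frac{\nm{f}{1}}{1-\delta/4}\qquad\text{for all }f\in E.
\end{equation}

\begin{lemma}\label{lem:polytope}
For every $\sigma\ge4/3$ there is a finite set $G\subseteq\Pol$ with
$$\log|G|\le C\Big(\frac{n^2}{\sigma\log\sigma}+\log n\Big)$$
such that $Q=\{x\mid\ip{x}{g}\le1\text{ for all }g\in G\}$ satisfies $K_1\subseteq Q\subseteq K_\sigma$.
\end{lemma}

\begin{proof}
At $\sigma=n^2/\log^2n$, which exceeds $4/3$, the claimed bound is $O(\log n)$. A set $G$ that works for one $\sigma$ works for all larger ones. We may thus assume $\sigma\le n^2/\log^2n$, that is, $d\ge\log n$. All elements of $G$ will satisfy $\nm{g}{1}\le1$, so $K_1\subseteq Q$.

If $\sigma<e^{120}$, take $G=G_\Pol$. Then $Q\subseteq K_\sigma$ by~\eqref{eq:margin} and~\eqref{eq:net}. Also $\log|G|\le Cn^2$, which suffices because $\sigma$ is bounded.

Now let $\sigma\ge e^{120}$. Then $d\ge\log n\ge\frac12\log\sigma\ge60$. Let $k$ be the least even integer with $k\ge60d/\log\sigma$. We have
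$$k\le\frac{64d}{\log\sigma}\le d\le\frac n2.$$
Put $m=n-k$, and let $b_i(s)=\binom mis^i(1-s)^{m-i}$ for $i=0,\dots,m$. These polynomials are nonnegative on $[0,1]$ and sum to one. Let $E_i\subseteq\Pol$ consist of the products of $b_i$ with the polynomials of degree less than $k$. Define
$$G=\{\pm P_0,\dots,\pm P_{n-1}\}\cup\bigcup_{i=0}^mG_{E_i}.$$
Then $|G|\le2n+n(1+8/\delta)^k$. Hence $\log|G|\le C(kd+\log n)$, which is the required bound.

Let $x\in Q$ and $\nm{p}{\sigma}=1$. We must show that $\ip{x}{p}\le1$. By~\eqref{eq:nik} and~\eqref{eq:bern} on $[0,\sigma]$, we have $|p(z)|\le d^2e^{3d}\le e^{4d}$ whenever $\operatorname{dist}(z,[0,1])\le2$. Let $\pi_i$ be the Taylor polynomial of $p$ at $i/m$ of degree $k-1$. Cauchy's estimates give
$$|p(s)-\pi_i(s)|\le e^{4d}\sum_{j\ge k}\Big(\frac{|s-i/m|}{2}\Big)^j\le e^{4d}|s-i/m|^k,\qquad s\in[0,1].$$
By Hoeffding's inequality~\cite{Hoeffding}, the weights $b_i(s)$ with $|s-i/m|\ge y$ sum to at most $2e^{-2my^2}$. Integrating this against $ky^{k-1}dy$ and using $m\ge n/2$, we obtain
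$$\sum_ib_i(s)|s-i/m|^k\le\frac{2\,(k/2)!}{(2m)^{k/2}}\le\Big(\frac kn\Big)^{k/2}\le\sigma^{-k/4}\le e^{-15d}.$$
Put $f_i=b_i\pi_i\in E_i$ and $r=p-\sum_if_i$. Since $n\le e^d$, the last two displays give
$$\nm{r}{1}\le\sum_i\nm{b_ip-f_i}{1}\le e^{-11d}\le\frac{\delta}{4n^2}.$$
We have $|\ip{x}{P_j}|\le1$, so~\eqref{eq:leg} yields $\ip{x}{r}\le n^2\nm{r}{1}\le\delta/4$. Moreover $\sum_i\nm{b_ip}{1}=\nm{p}{1}\le1-\delta$ by~\eqref{eq:margin}, so $\sum_i\nm{f_i}{1}\le1-3\delta/4$. Applying~\eqref{eq:net} to each $f_i$, we conclude that
\[\ip{x}{p}\le\frac{1-3\delta/4}{1-\delta/4}+\frac\delta4\le1-\frac\delta2+\frac\delta4<1.\qedhere\]
\end{proof}

\subsection{Model construction}
\label{ssec:construction}

We can now answer Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n\ge2$, all $\rho\ge2$ and all integers $H\ge4\rho$,
$$c\Big(\frac{n^2}{\rho\log\rho}+\log(nH)\Big)\le\log N(n,\rho,H)\le C\Big(\frac{n^2}{\rho\log\rho}+\log(nH)\Big).$$
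\end{theorem}

\begin{proof}
Take $\tau=1$, so that $J(x)\le j$ exactly when $x\in K_j$.

\emph{Lower bound.} By~\eqref{eq:MT}, a model as in Problem~\ref{prob} satisfies the hypothesis of Theorem~\ref{thm:lower}. It also has a state with $H\le\Ju(a)<\infty$. The sets $\{a\mid\Ju(a)\le j\}$ are the iterates of a monotone map, so they grow strictly until they stabilize. Hence $|X|\ge H$. The two estimates together give the left inequality.

\emph{Initial cells.} Let $\sigma=2\rho/3$, and take $G$ from Lemma~\ref{lem:polytope}. For $j=1,\dots,H$ put $i=\lceil j/\rho\rceil-1$. We claim that at most $\max\{|G|,2n\}$ open half-spaces, all disjoint from $K_i$, cover the complement of $K_{j-1}$. If $i=0$, take the half-spaces $\pm x_l>0$. If $i\ge1$, then $j\ge3$ and $\sigma i<2j/3\le j-1$, so the claim follows from Lemma~\ref{lem:polytope} by scaling.

Call each nonempty intersection of $K_j$ with one of these half-spaces an \emph{initial cell of level $j$}. Let $\{0\}$ be the initial cell of level $0$. Every $x$ with $J(x)=j\le H$ lies in an initial cell of level $j$. On each such cell, $j/\rho\le J\le j$.

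\emph{Transitions.} Let $Z$ be an initial cell of level $j$, and let $F_r(Z)$ be the set reachable from $Z$ in exactly $r$ steps. This set is convex. For $0\le r\le j$ introduce two states, with cells
$$R(Z,r,0)=F_r(Z),\qquad R(Z,r,1)=F_r(Z)\cap K_{j-r}.$$
Both are nonempty because $\emptyset\ne Z\subseteq K_j$. Add one state $\top$ with cell $\R^n$.

There are two inputs. The input $\mathsf{any}$ leads from $(Z,r,0)$ and $(Z,r,1)$ to $(Z,r+1,0)$ if $r<j$, and from all other states to $\top$. It matches every input curve, so it satisfies (i) and ensures (ii) of Definition~\ref{def:model}. The input $\mathsf{go}$ is available only at the states $(Z,r,1)$ with $r<j$, and leads to $(Z,r+1,1)$. It satisfies (i) because every point of $K_{j-r}$ has a successor in $K_{j-r-1}$.

\emph{Accuracy and size.} The state $a=(Z,0,1)$ has cell $Z$. Applying $\mathsf{go}$ $j$ times leads to a state with cell $\{0\}$, so $\Ju(a)\le j$. Any path of length $r\le j$ from $a$ ends in a cell contained in $F_r(Z)$. That cell contains the origin only if $J\le r$ somewhere on $Z$. Hence $\Jl(a)\ge j/\rho$, and $\Ju(a)\le\rho\,\Jl(a)$.

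The model has at most $1+2(H+1)(1+H\max\{|G|,2n\})$ states. Since $\sigma\log\sigma\ge c\rho\log\rho$, the right inequality follows.
\end{proof}

\subsection{Generalizations and complexity}

Take $H=4n^2$. Theorem~\ref{thm:main} then covers $2\le\rho\le n^2$, and larger ratios need no more states than $\rho=n^2$. Solving for $\rho$ gives three regimes. A constant ratio costs $2^{\Theta(n^2)}$ states. A size of $2^{O(n)}$ is possible exactly when $\rho=\Omega(n/\log n)$. Polynomial size is possible exactly when $\rho=\Omega(n^2/\log^2n)$.

The lower bound is not peculiar to the chain.

\begin{proposition}
Let $(A,B)$ be a controllable single-input pair of dimension $n\ge2$, and let $\rho\ge2$. There is $T_0>0$, depending on $A$, $B$ and $\rho$, such that Theorem~\ref{thm:lower} holds for this plant and its own sets $K_t$ whenever $T\le T_0$. The constant $c$ remains absolute.
\end{proposition}

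\begin{proof}
Write $K^A_t$ for the sets of this plant, and keep $K_t$ for the chain. Let $t>0$ and $p\in\Pol$. By controllability there is a unique $\lambda=\lambda(t,p)$ for which $\psi(s)=t\lambda^Te^{-Ats}B$ has the same derivatives as $p$ at $0$ up to order $n-1$. Define a linear isomorphism $\Phi_t$ by $\ip{\Phi_tx}{p}=\lambda(t,p)^Tx$. The support function of $\Phi_tK^A_{rt}$ at $p$ is $\int_0^r|\psi|$.

By the Cayley--Hamilton theorem, $\psi^{(n)}=\sum_{j<n}\kappa_jt^{n-j}\psi^{(j)}$, with coefficients $\kappa_j$ depending only on $A$. So $\psi\to p$ as $t\to0$, uniformly for $s$ and $p$ in bounded sets. For all small $t$ it follows that
$$K_{1/2}\subseteq\Phi_tK^A_t,\qquad\Phi_tK^A_{4\rho t}\subseteq K_{8\rho}.$$

Take $t=T/(4\rho)$. For $\lambda\ne0$ the function $\lambda^Te^{-As}B$ is analytic and not identically zero, so $K^A_r$ lies in the interior of $K^A_T$ for $r<T$. The proof of Theorem~\ref{thm:lower} therefore gives cells that cover $\partial K^A_T$ and miss $K^A_t$. After scaling, their images under $\Phi_t$ satisfy Lemma~\ref{lem:cover} with $\sigma=16\rho$.
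\end{proof}

The lower bound also survives a zero-order hold if sampling is fast enough.

\begin{proposition}\label{prop:zoh}
Theorem~\ref{thm:lower} holds for the chain with inputs constant on each sampling period, provided that $H\ge8\rho n^3e^{5n}$. Here $J$ and the model refer to the held inputs, and $K_t$ is still given by~\eqref{eq:K}.
\end{proposition}

\begin{proof}
Take $\tau=1$ and $j=\lceil H/(4\rho)\rceil$, so that $2n^3e^{5n}\le j<H/(2\rho)$. The states that held inputs steer to the origin in $j$ steps form a compact convex set with support function $\sum_{i=0}^{j-1}|\int_i^{i+1}p|$. A polynomial $p\in\Pol$ changes sign inside fewer than $n$ of these periods. By~\eqref{eq:nik}, and by~\eqref{eq:margin} with $\sigma=2$ after scaling,
$$\sum_{i=0}^{j-1}\Big|\int_i^{i+1}p\Big|\ge\Big(1-\frac{n^3}{j}\Big)\nm{p}{j}\ge\nm{p}{j/2}.$$
Thus $J\le j<H/(2\rho)$ on $K_{H/(8\rho)}$. Holding the input cannot decrease $J$, so $J\ge H/2$ on $\partial K_H$ as before. Now apply Lemma~\ref{lem:cover} with $\sigma=8\rho$.
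\end{proof}

Some condition on $H$ is necessary here. With held inputs, the states that reach the origin in $j\le H$ steps form a zonotope defined by $H^{O(n)}$ inequalities. Using these in Section~\ref{ssec:construction} gives a model with $H^{O(n)}$ states. A lower bound of $2^{\Omega(n^2)}$ for held inputs therefore requires $H=2^{\Omega(n)}$.

\section{Examples}
\label{sec:examples}

\subsection{A box target}

The double integrator example of~\cite{MT} uses $\tau=1$ and the unit box as target. Consider the same choices in dimension $n$, with all input curves allowed. The support function of $W=[-1,1]^n$ at $p$ is $\sum_{j<n}|p^{(j)}(0)|$. Markov's inequality~\cite[Chapter~4]{DL} gives $\max_{[0,t]}|p'|\le(2n^2/t)\max_{[0,t]}|p|$. Combining it with~\eqref{eq:nik} at $t=3n^2$, we get
$$\sum_{j<n}|p^{(j)}(0)|\le\frac13\sum_{j\ge0}\Big(\frac23\Big)^j\nm{p}{3n^2}=\nm{p}{3n^2}.$$
So $W\subseteq K_{3n^2}$, and Theorem~\ref{thm:lower} applies for $H\ge\max\{6n^2,4\rho\}$.

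For instance, suppose that the lower bound of a convex model is at least a quarter of the optimal time at every state with $J\le6n^2$. This asks for less than the ratio $9/29$ quoted in the introduction. Such a model has at least $e^{cn^2}$ states.

\subsection{Regular grids}

Tools usually work with grids and apply the symbolic input to the plant unchanged. For a fixed horizon and a suitable box target, such models already attain the order $n^2$ in the exponent.

\begin{proposition}\label{prop:grid}
Let $\tau=1$, and let $H\ge1$ be an integer. There are a box $W\subseteq K_1$ centered at the origin and a convex symbolic model with $2^{O(n^2H)}$ states such that $\Ju(a)\le\Jl(a)+1$ whenever $R(a)$ meets $K_H$. Its cells are the boxes of a regular grid and $2n$ half-spaces. Its inputs are input curves, and (i) holds with $\upsilon=v$.
\end{proposition}

\begin{proof}
Use the norm $|x|=\max_{j<n}|\ip{x}{s^j}|=\max_{j<n}j!\,|x_{n-j}|$, whose balls are boxes. Since $\ip{e^Ax}{p}=\ip{x}{p(\cdot-1)}$, we have $|e^Ax|\le2^{n-1}|x|$. By~\eqref{eq:nik}, \eqref{eq:bern} and Cauchy's estimate on the unit circle, each coefficient of $p\in\Pol$ is at most $n^2e^{2n}\nm{p}{1}$ in absolute value. So $K_1$ contains the closed ball of radius $2\omega$, where $\omega=(2n^3e^{2n})^{-1}$. Let $W$ be the closed ball of radius $\omega$.

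On $K_H$ we have $|x|\le H^n\le2^{nH}$. Also $F(x,\upsilon)=e^A(x-z)$, where $z\in K_1$ depends only on $\upsilon$ and $|z|\le1$. Hence trajectories from $K_H$ satisfy $|x_i|\le4^{nH}$ during the first $H$ steps.

Put $\eta=4^{-nH}\omega$. Tile the closed ball of radius $4^{nH}+1$ with $2^{O(n^2H)}$ equal boxes of diameter at most $\eta$. Write its complement as a union of $2n$ open half-spaces. Choose a finite set $U$ of input curves such that every $\upsilon$ has an \emph{approximant} $v\in U$, meaning that $|F(x,\upsilon)-F(x,v)|\le\eta$ for all $x$. Let $\Post_v(a)$ consist of the states whose cells contain a point within $\eta$ of $F(R(a),v)$. Both conditions of Definition~\ref{def:model} hold.

Let $x_0\in R(a_0)\cap K_H$, and consider a path $a_0,a_1,\dots$ with inputs $v_i$. Let $x_{i+1}=F(x_i,\upsilon_i)$, where $v_i$ is an approximant of $\upsilon_i$. Put $e_i=\sup_{y\in R(a_i)}|y-x_i|$. We claim that $e_i\le4^{ni}\eta\le\omega$ for $i\le H$. This is clear for $i=0$. If it holds for some $i<H$, then $R(a_{i+1})$ has a point within $2^{n-1}e_i+2\eta<1$ of $x_{i+1}$. That cell is therefore a box, and $e_{i+1}\le2^{n-1}e_i+3\eta\le4^{n(i+1)}\eta$.

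Let $j\le H$ be the least integer with $x_0\in K_j$. Choose inputs $\upsilon_i$ that steer $x_0$ to the origin in $j$ steps. Their approximants force every path into a cell contained in $W$, so $\Ju(a_0)\le j$. In particular $r=\Jl(a_0)\le H$. Along a shortest path to a cell meeting $W$, take $\upsilon_i=v_i$. Then $|x_r|\le2\omega$, so $x_r\in K_1$ and $j\le r+1$.
\end{proof}

For $H=8$, the proof gives $\Jl\ge7$ and $\Ju\le8$ on every cell that meets $\partial K_8$. The model thus satisfies the hypothesis of Theorem~\ref{thm:lower} with $\rho=2$. For this target, reshaping the cells into arbitrary convex sets can improve only the constant in the exponent of $2^{\Theta(n^2)}$.

\section{Discussion}
\label{sec:discussion}

For a chain of integrators, Theorem~\ref{thm:main} determines how the quality of the bounds of~\cite{MT} trades against the number of convex cells, up to constants in the exponent. The obstruction lies in the shape of the sets $K_t$. It applies to every method that produces convex cells, including adaptive refinement and methods tailored to one target.

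The results have three limitations. First, they concern the worst initial state, and they bound the size of the certificate, not that of a good controller. Second, the constants were not optimized and are too weak to give numerical information in the dimensions met in practice. Third, for growing $\rho$ the matching models rely on overlapping cells and state-dependent inputs. We have not shown that partitions with one input per cell attain the same dependence on $\rho$. That question remains open, as do the corresponding trade-offs for several inputs and for nonconvex cells of bounded algebraic degree.

\end{document}
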